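\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Fm}{\mathbf{F}}
\newcommand{\Gm}{\mathbf{G}}
\newcommand{\Rm}{\mathbf{R}}
\newcommand{\mv}{\mathbf{m}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\begin{document}

\title{A Short Proof of the Capacity Region of Linear Deterministic
Networks With Many Sources and One Destination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Butt, Caire and
M\"uller: in a binary linear deterministic network whose nodes send
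independent messages to one destination, the capacity region is the
cut-set region. The link matrices are arbitrary and cycles are allowed.
In every time slot, each node transmits a random linear function of all
that it knows. The analysis rests on one observation: a nonzero message
vector can stay hidden from the destination only if it fails to reach a
new node in all but a bounded number of slots. No single-source capacity
theorem, layering, time expansion or time-sharing is used. The same
estimate gives the known transmissibility condition for finite-alphabet
correlated sources that are i.i.d.\ in time, when an arbitrarily small
fraction of extra channel uses is allowed.
\end{abstract}

\section{Introduction}

In the sensor reachback problem \cite{barros}, many nodes deliver their
data to one collector and may relay for each other. On a wireless medium
this is complicated by \emph{broadcast}, since one transmission is heard
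at several nodes, and by \emph{interference}, since simultaneous
transmissions add up. The linear finite-field model of Avestimehr,
Diggavi and Tse \cite{adt-conf,adt} keeps both effects and removes the
noise. For this model, Butt, Caire and M\"uller \cite{bcm} showed that
the reachback capacity region is given by the cut-set bound.

The proof in \cite{bcm} attaches a virtual source to the network, applies
the single-source theorem of \cite{adt} to obtain the integer rate
vectors, and fills in the region by time-sharing. The single-source
theorem itself has two stages, as in the network coding theorem of
\cite{acly}. It is first proved for layered networks. A general network
is then unfolded in time, and the cuts of the unfolded network are
compared with the original ones.

Other approaches are known. Noisy network coding \cite{nnc} contains the
result of \cite{bcm} as a special case and avoids unfolding. It uses
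block-Markov coding, compression indices and joint typicality, with
limits in both the length and the number of blocks. The combinatorial
proofs of \cite{ef,ys,giz} treat layered single-source networks by
augmenting paths or matroid theory, and they provide efficient algorithms,
which we do not. The algebraic treatment in \cite{keym} takes the min-cut
formula from the work of Avestimehr, Diggavi and Tse.

In this paper we prove the theorem of \cite{bcm} directly on the given
network, one channel use at a time. The only tools are the union bound and
the fact that a linear map sends a uniform vector to a uniform element of
its range. There is one code, with one length parameter, and it has zero
error. Since no auxiliary network is built and no rate vector is
decomposed, the topology and the shape of the region play no role.

Our contribution is the proof, and its ideas have close precedents.
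Forming a cut from the nodes that can distinguish two messages, and
paying the rank of that cut in the error exponent, comes from
\cite{acly,adt-conf,adt}. Nested cuts, which can change only a bounded
number of times, are a familiar device for unfolded networks; see
\cite{adt}. The closest argument is Haeupler's analysis of network coded
gossip \cite{haeupler}, where packets do not interfere. He fixes a nonzero
vector, follows the growing set of nodes that know about it, counts the
rounds that make progress, and takes a union bound over vectors. We show
that this way of counting, combined with the rank of the current cut,
handles interference and gives the exact many-source region at once.

\section{Review of the linear finite-field model}

The node set is $\Vc=\{1,\ldots,N,d\}$, where $d$ is the destination. In
slot $t$, each node $i\neq d$ transmits $\xv_i[t]\in\FF_2^q$ and each node
$j\in\Vc$ receives
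\begin{equation}\label{channel}
\yv_j[t]=\sum_{i=1}^N \Gm_{i,j}\,\xv_i[t].
\end{equation}
Here $\Gm_{i,j}\in\FF_2^{q\times q}$ is fixed, and is zero when there is
no link from $i$ to $j$. The acyclic networks with down-shift matrices
considered in \cite{bcm} are a special case.

For $\Sc\subseteq\{1,\ldots,N\}$, let $\Sc^c=\Vc\setminus\Sc$, so that
$d\in\Sc^c$. We write $\xv_\Sc$ and $\yv_{\Sc^c}$ for the stacked signals
of the corresponding nodes. The transfer matrix $\Gm_{\Sc,\Sc^c}$ has the
block $\Gm_{i,j}$ in block row $j\in\Sc^c$ and block column $i\in\Sc$.
Thus $\Gm_{\Sc,\Sc^c}\xv_\Sc[t]$ is the contribution of the nodes in $\Sc$
to $\yv_{\Sc^c}[t]$. We put
\[
r(\Sc)={\rm rank}\,\{\Gm_{\Sc,\Sc^c}\}.
\]
In \cite{bcm} the nodes with no link across the cut are omitted from this
matrix, which does not change its rank.

\section{Main result}\label{main}

In a code of length $T$ and rates $\Rm=(R_1,\ldots,R_N)$, with $R_i\ge0$,
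node $i$ holds one of $\lceil 2^{TR_i}\rceil$ messages. The messages are
uniform and independent. Encoding is strictly causal: $\xv_i[t]$ is a
function of the message of node $i$ and of $\yv_i[1],\ldots,\yv_i[t-1]$.
The destination estimates all the messages from
$\yv_d[1],\ldots,\yv_d[T]$. We call $\Rm$ achievable if the average error
probability $P_e$ can be made to vanish as $T\to\infty$. The capacity
region $\Cc$ is the closure of the set of achievable rates. We write
$R(\Sc)=\sum_{i\in\Sc}R_i$.

\begin{thm}[\cite{bcm}]\label{thm1}
The capacity region $\Cc$ of the network (\ref{channel}) consists of the
nonnegative vectors $\Rm$ such that
\begin{equation}\label{cutset}
R(\Sc)\le r(\Sc),\qquad\forall\;\Sc\subseteq\{1,\ldots,N\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
For the converse, fix a code, a set $\Sc$, and the messages of the nodes
outside $\Sc$. Let $\zv[t]=\Gm_{\Sc,\Sc^c}\xv_\Sc[t]$. By strict causality
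and induction on $t$, the vectors $\zv[1],\ldots,\zv[t]$ determine all
that is sent and received in $\Sc^c$ up to slot $t$. Hence the decoder
output is a function of $(\zv[1],\ldots,\zv[T])$, which takes at most
$2^{Tr(\Sc)}$ values. The messages in $\Sc$ have at least $2^{TR(\Sc)}$
equally likely values, so $1-P_e\le 2^{T(r(\Sc)-R(\Sc))}$. Therefore the
closed conditions (\ref{cutset}) hold on $\Cc$.

For the direct part, let $\Rm$ satisfy (\ref{cutset}) and let
$0<\theta<1$. It suffices to achieve $\theta\Rm$. Represent the message of
node $i$ by a vector $\wv_i$ of $\lceil\theta TR_i\rceil$ bits. In slot
$t$, node $i$ transmits a random linear function of its memory:
\begin{equation}\label{code}
\begin{split}
\xv_i[t]&=\Fm_{i,t}\,\mv_i[t],\\
\mv_i[t]&=(\wv_i,\yv_i[1],\ldots,\yv_i[t-1]),
\end{split}
\end{equation}
where the binary matrices $\Fm_{i,t}$ are independent and uniform. For
each choice of these matrices, the map $\Phi$ from
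$\wv=(\wv_1,\ldots,\wv_N)$ to $(\yv_d[1],\ldots,\yv_d[T])$ is linear. We
show that for large $T$ it can be made injective.

Fix $\wv\ne0$, with support $\Ac=\{i:\wv_i\ne0\}$, and run the network on
$\wv$. Let $\Sc_t=\{i\neq d:\mv_i[t]\ne0\}$. Nodes never forget, so
$\Ac=\Sc_1\subseteq\Sc_2\subseteq\cdots$. Call slot $t$ \emph{quiet} if
all nodes of $\Sc_t^c$, including $d$, receive zero in that slot. We make
two observations.

\emph{(a) Given the matrices of all earlier slots, slot $t$ is quiet with
probability at most $2^{-R(\Ac)}$.} Indeed, these matrices determine the
memories $\mv_i[t]$. By (\ref{code}), the nodes of $\Sc_t$ then transmit
independent uniform vectors, and the others transmit zero. So
$\yv_{\Sc_t^c}[t]$ is uniform on a subspace of dimension
$r(\Sc_t)\ge R(\Sc_t)\ge R(\Ac)$.

\emph{(b) If $\Phi\wv=0$, at most $N$ slots are not quiet.} Indeed, $d$
always receives zero, so each slot $t$ that is not quiet adds a new node
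to $\Sc_t$.

Let $T\ge N$. By (a) and successive conditioning, any given $T-N$ slots
are all quiet with probability at most $2^{-(T-N)R(\Ac)}$. There are
$\binom{T}{N}\le T^N$ ways to choose them, so (b) gives
\begin{equation}\label{key}
\PP(\Phi\wv=0)\le T^N\,2^{-(T-N)R(\Ac)}.
\end{equation}

At most $2^{\theta TR(\Ac)+N}$ vectors $\wv$ have support $\Ac$. Only sets
with $R(\Ac)>0$ occur, since a node of rate zero has no message bits.
Summing (\ref{key}) over $\wv\neq0$, we find that $\Phi$ fails to be
injective with probability at most
\[
(2T)^N\sum_{\Ac:\,R(\Ac)>0}2^{-((1-\theta)T-N)R(\Ac)},
\]
which tends to $0$ as $T\to\infty$. Thus, for every large $T$, some choice
of the matrices achieves $\theta\Rm$ with zero error.
\end{IEEEproof}

\section{A specific example: the diamond network}

To illustrate the argument, take the diamond network of \cite{bcm}. Its
links $1\to2$, $1\to3$, $2\to d$ and $3\to d$ are down-shift channels of
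capacities $2$, $3$, $4$ and $1$, respectively. Let $\wv$ have support
$\{1\}$. The set $\Sc_t$ starts at $\{1\}$, may pass through $\{1,2\}$ or
$\{1,3\}$, and may end at $\{1,2,3\}$. These four cuts have ranks $3$,
$7$, $3$ and $4$. Whichever route is taken, each slot is quiet with
conditional probability at most $2^{-3}$, and the set can grow only twice.
Hence
\[
\PP(\Phi\wv=0)\le\binom{T}{2}2^{-3(T-2)}.
\]
If the relays have no messages of their own, node $1$ can therefore
deliver any number of bits up to $3(T-2)-2\log_2T$ in $T$ slots without
error.

Adding a link $1\to d$ destroys the layered structure, and adding a link
$2\to1$ creates a cycle. In either case the argument stays the same, and
only the ranks need to be recomputed.

\section{Transmissibility of correlated sources}

Suppose now that node $i$ observes the component $U_i$ of a
finite-alphabet source $(U_1,\ldots,U_N)$ that is i.i.d.\ in time. Each
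node holds its block of $n$ samples at the start. We call the source
\emph{transmissible} if, for every $\delta>0$, the destination can recover
all the blocks from $T=\lceil(1+\delta)n\rceil$ slots, with error
probability vanishing as $n\to\infty$. Put
\[
h(\Sc)=H(U_\Sc\mid U_{\Sc^c})=H(U_1,\ldots,U_N)-H(U_{\Sc^c}),
\]
where $U_{\Sc^c}$ denotes the components outside $\Sc$.

The allowance $\delta$ plays the role of the closure in the definition of
$\Cc$, and it is needed for the result below to hold on the boundary. For
example, consider a path $1\to2\to d$ of one-bit links, where node $1$
observes uniform bits and node $2$ observes nothing. Then $h\le r$, but
$n$ slots deliver only $n-1$ bits.

The next statement is given in \cite{bcm} for sources made of shared
uniform bits. General sources are treated by Yassaee and Aref \cite{ya},
and a related extension of the gossip analysis appears in \cite{hcam}.
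Here it follows from the estimate already proved.

\begin{thm}\label{thm2}
A finite-alphabet i.i.d.\ source is transmissible over the network
(\ref{channel}), in the above sense, if and only if
\begin{equation}\label{sw}
h(\Sc)\le r(\Sc),\qquad\forall\;\Sc\subseteq\{1,\ldots,N\}.
\end{equation}
\end{thm}

\begin{IEEEproof}
As before, the decoder output is a function of $(\zv[1],\ldots,\zv[T])$
and of the blocks observed outside $\Sc$. Fano's inequality gives
$nh(\Sc)\le Tr(\Sc)+o(n)$. Letting $n\to\infty$ and then $\delta\to0$
proves necessity.

For sufficiency, let node $i$ label its blocks injectively by binary
vectors $\wv_i$ of a fixed length and use the code (\ref{code}). The
function $h$ is nondecreasing, so (\ref{sw}) gives
$r(\Sc_t)\ge h(\Sc_t)\ge h(\Ac)$ in observation (a). Hence (\ref{key})
holds with $h(\Ac)$ in place of $R(\Ac)$.

Choose $\epsilon>0$ such that $2\epsilon<\delta h(\Ac)$ whenever
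$h(\Ac)>0$. Call a tuple of blocks $\uv$ typical if
$|\frac1n\log_2p(\uv_\Bc)+H(U_\Bc)|\le\epsilon$ for all
$\Bc\subseteq\{1,\ldots,N\}$. By the law of large numbers, the true tuple
$\uv$ is typical with probability tending to $1$. The destination outputs
a typical tuple that is consistent with its received signal.

If $\uv$ is typical, an error requires a typical $\uv'\neq\uv$ whose label
$\wv'$ satisfies $\Phi(\wv-\wv')=0$. Let $\Ac$ be the support of
$\wv-\wv'$, that is, the set of nodes where the two tuples differ. Then
$h(\Ac)>0$, since otherwise $U_\Ac$ would be a function of $U_{\Ac^c}$.
Each such $\uv'$ has conditional probability at least
$2^{-n(h(\Ac)+2\epsilon)}$ given $\uv_{\Ac^c}$, so there are at most
$2^{n(h(\Ac)+2\epsilon)}$ of them for each $\Ac$. The error probability,
averaged over the matrices, is therefore at most
\[
o(1)+T^N\sum_{\Ac:\,h(\Ac)>0}2^{\,n(h(\Ac)+2\epsilon)-(T-N)h(\Ac)}.
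\]
This tends to $0$ by the choice of $\epsilon$, and some choice of the
matrices does at least as well as the average.
\end{IEEEproof}

\section{Conclusions}

We have obtained the cut-set region of a binary linear deterministic
network with many sources and one destination from two observations. A
nonzero message vector is unlikely to be stopped at a cut in any given
slot, and it can spread to new nodes only a bounded number of times. The
ranks enter through the first observation and the size of the network
through the second, which costs only a polynomial factor. The resulting
bound (\ref{key}) covers both independent messages and correlated sources.

\end{document}
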